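# Half the Budget Is Enough: The Limits of Ladder Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ladder mechanism releases a subgraph count under pure $\varepsilon$-differential privacy, with noise shaped by a bound on the local sensitivity at each distance from the input. We determine how far it can be improved on all graphs at once. For every query and every convergent ladder function, we construct an equally fast mechanism with budget $\varepsilon/2$. On every input its error is stochastically no larger than the ladder's, up to an additive constant that is below one when $\varepsilon\le2.5$. With the full budget, it halves every quantile of the error, up to the same constant. Both factors of two are optimal among all purely private mechanisms, for counting any fixed pattern on at least three nodes. If no additive constant is allowed, the least budget that works for all integer queries is $\varepsilon/2+\varepsilon^2/8+O(\varepsilon^3)$ as $\varepsilon\to0$. For mechanisms with symmetric noise, we also prove a lower bound that holds on each individual graph.

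**Categories and Subject Descriptors:** H.2.7 [Database Administration]: Security, integrity & protection

**Keywords:** Differential privacy; ladder functions; subgraph counting; lower bounds

## 1. INTRODUCTION

A single edge can lie in very many triangles, although in most graphs no edge does. Useful private subgraph counts therefore need noise that adapts to the input. The ladder framework of Zhang, Cormode, Procopiuc, Srivastava and Xiao [16] is a standard way to obtain it. Candidate answers are grouped into rungs around the true count. A *ladder function* sets the widths of the rungs, and the exponential mechanism [14] selects an answer.

Zhang et al. identify the smallest ladder function, which settles the choice of widths. It does not settle how the widths should be turned into noise. Their probabilities fall by only $e^{\varepsilon/2}$ per rung, because the other half of the budget pays for a normalizing constant that depends on the graph. A sharper analysis cannot recover that half: already for 3-stars, the true privacy loss reaches $\varepsilon-O(\varepsilon^3)$ (Section 6).

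We show that a different distribution, built from the same widths, recovers the whole half on every input and at every confidence level. We also show that nothing more can be recovered on all inputs at once.

### 1.1 Our Contributions

We ask four things of a replacement for the ladder mechanism:

1. It satisfies pure differential privacy.
2. It accepts any convergent ladder function, including those of [16] for triangles, $k$-stars, $k$-cliques and $k$-triangles.
3. It samples as quickly as the ladder mechanism.
4. Its whole error distribution is at least as good, on every input.

Our mechanism, Ramp, meets the first three, and meets the fourth up to a small additive constant. Write $X\preceq Y$ if $\Pr[X>x]\le\Pr[Y>x]$ for all $x$, and write $\mathrm{err}$ for absolute error. For every budget $\gamma\ge\varepsilon/2$ and every input $g$, we prove

$$\mathrm{err}(\mathsf{Ramp}_\gamma,g)\ \preceq\ \frac{\varepsilon}{2\gamma}\Big(\mathrm{err}(\mathsf{Ladder}_\varepsilon,g)+c_\varepsilon\Big),\qquad c_\varepsilon=\frac{e^{\varepsilon/2}-1}{\varepsilon}. \tag{1}$$

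Three lower bounds accompany this result.

- **The factor $\varepsilon/(2\gamma)$ is optimal.** This holds against arbitrary $\gamma$-private mechanisms, for every pattern on at least three nodes and every ladder capped at the global sensitivity (Theorem 5.1).
- **An additive term is necessary for general queries.** Without it, the least sufficient budget lies between $\ln(1+\frac\varepsilon2e^{\varepsilon/2})$ and $e^{\varepsilon/2}-1$. These bounds agree to second order in $\varepsilon$ (Theorem 5.2).
- **Symmetric noise cannot do much better on any single graph.** For a fixed pattern and $\gamma\le1$, Ramp with the smallest ladder has mean error within a constant factor of every symmetric $\gamma$-private mechanism, on every graph (Theorem 5.3 and Corollary 6.1).

**Outline of the Development.** We avoid normalization altogether. Ramp draws a Laplace variable and passes it through an increasing map, obtained by smoothing the cumulative rung widths (Section 3). To analyze it, we split the ladder into layers, each of which becomes active at some distance from the input. Privacy and accuracy then reduce to inequalities about a single layer (Section 4). Section 5 gives the lower bounds, and Section 6 applies the results to specific counts.

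### 1.2 Previous Work on the Factor of Two

The closest work is Durfee's piecewise Laplace mechanism [7]. Its radius-bounding variant uses the same information as a ladder function, and replaces each flat rung by an exponential slope. It remains an exponential mechanism, so in the worst case it adds twice the noise of the Laplace mechanism under pure privacy. In one dimension, Ramp with half the budget dominates this variant with no additive term (Theorem 4.2).

Hladík and Tětek [11] draw attention to the same factor of two. Their PolyPlace noise for smooth sensitivity [15] approaches Laplace noise as the smoothing parameter tends to zero; see also [3, 17]. PolyPlace has polynomial tails, so it cannot stochastically dominate a convergent ladder, whose tails are exponential. Our privacy proof borrows their idea of integrating an infinitesimal privacy loss between neighboring inputs.

Under concentrated differential privacy, the factor was already known to be recoverable, since the exponential mechanism is $\varepsilon^2/8$-zCDP [4]. Our results concern pure privacy, where the distribution itself must change.

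## 2. PRELIMINARIES

### 2.1 Differential Privacy

Inputs are simple graphs on $n$ labeled nodes. Let $d(g,g')$ be the number of edges on which $g$ and $g'$ differ, and call them *neighbors* if $d(g,g')\le1$. A mechanism $\mathcal A$ is *$\gamma$-private* [8] if $\Pr[\mathcal A(g)\in B]\le e^\gamma\Pr[\mathcal A(g')\in B]$ for all neighbors and all events $B$. For a query $f$, put $\mathrm{err}(\mathcal A,g)=|\mathcal A(g)-f(g)|$.

The local sensitivity $LS(g)$ is the largest value of $|f(g)-f(g')|$ over neighbors $g'$. Its maximum within distance $t$ of $g$ is $LS(g,t)$, and its maximum over all graphs is $GS$.

A *pattern* $H$ is a fixed graph without isolated nodes, and $f_H$ counts its copies. We write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|z|/b}/(2b)$, and $u_+=\max(u,0)$.

### 2.2 Ladder Functions

**DEFINITION 2.1 (LADDER FUNCTION [16]).** *Numbers $I_t(g)$, for $t=0,1,\dots$, form a ladder function for $f$ if*

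*(a) $LS(g)\le I_0(g)$ for all $g$;*

*(b) $I_t(g')\le I_{t+1}(g)$ for all $t$ and all neighbors $g,g'$.*

Taking $g'=g$ shows that $I_t(g)$ is nondecreasing in $t$. As in the algorithm of [16], we always assume *convergence*: $I_t(g)=C>0$ for all $g$ and all $t\ge M$. The smallest ladder function is $LS(g,t)$ [16, Theorem 4.1].

Throughout, we abbreviate
$$\alpha=\varepsilon/2,\qquad \lambda=e^{-\alpha},\qquad \beta=e^{\alpha}-1 .$$

Whenever we mention $\mathsf{Ladder}_\varepsilon$, both $f$ and $I_t$ are integer-valued. This mechanism gives weight $1$ to $f(g)$. On each side of $f(g)$, it gives weight $\lambda$ to the next $I_0(g)$ integers, weight $\lambda^2$ to the next $I_1(g)$, and so on. It then samples an integer in proportion to its weight.

## 3. OVERVIEW OF SOLUTION

### 3.1 Building the Distribution

Let $S_g$ be the odd function that interpolates the cumulative rung widths:
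$$S_g(t)=\operatorname{sgn}(t)\int_0^{|t|}I_{\lfloor s\rfloor}(g)\,ds .$$
One might try to release $f(g)+S_g(L)$ for a Laplace variable $L$. This fails because the slope of $S_g$ can jump, and the resulting jump in the density reveals where the rung ends. One smoothing step removes the problem.

**DEFINITION 3.1 (RAMP).** *Let $L,L'$ be independent $\mathrm{Lap}(1/\gamma)$ variables. The mechanism $\mathsf{Ramp}_\gamma$ releases*
$$f(g)+\mathbb E\big[S_g(L+L')\mid L\big].$$

Only $L$ is sampled. The noise is symmetric, so the answer is unbiased. If $I_t\equiv GS$, then Ramp is exactly the Laplace mechanism.

### 3.2 Efficient Sampling

For $v\in(0,C]$, define the *height* of layer $v$ as $\tau_v(g)=\min\{t:I_t(g)\ge v\}$. For $s\ge0$, the set $\{v:\tau_v(g)\le s\}$ has length $I_{\lfloor s\rfloor}(g)$. Therefore
$$S_g(t)=\operatorname{sgn}(t)\int_0^C(|t|-\tau_v(g))_+\,dv. \tag{2}$$
Heights lie in $\{0,\dots,M\}$, so such integrals are finite sums.

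Let $Z\sim\mathrm{Lap}(1)$ have distribution function $F$. Put $\Phi(u)=\mathbb E(u+Z)_+=u_++\frac12e^{-|u|}$. Then $\Phi$ is twice continuously differentiable, $\Phi'=F$, and $0<F'\le F$. For $d\ge0$, smoothing one layer gives
$$\xi(z,d):=\mathbb E\big[\operatorname{sgn}(z+Z)(|z+Z|-d)_+\big]=\Phi(z-d)-\Phi(-z-d).$$
This function is odd in $z$. For $r\ge0$ it equals
$$\xi(r,d)=\begin{cases}e^{-d}\sinh r,& r\le d,\\ r-d+e^{-r}\sinh d,& r\ge d.\end{cases} \tag{3}$$
Its partial derivatives are
$$\xi_z=F(z-d)+F(-z-d),\qquad \xi_d=F(-z-d)-F(z-d). \tag{4}$$
In particular, $\xi(z,0)=z$, and $\xi(r,d)$ is nonincreasing in $d$ when $r\ge0$.

By (2), the noise of $\mathsf{Ramp}_\gamma$ is distributed as $x_\gamma(Z)$, where
$$x_\gamma(z)=\frac1\gamma\int_0^C\xi\big(z,\gamma\tau_v(g)\big)\,dv .$$
The map $x_\gamma$ is an odd increasing bijection of $\mathbb R$, so
$$\Pr\big[\mathrm{err}(\mathsf{Ramp}_\gamma,g)>x_\gamma(r)\big]=e^{-r}\qquad(r\ge0). \tag{5}$$

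**Algorithm 1** RampSample$(f,g,\gamma,I_t)$

1. Draw $Z\sim\mathrm{Lap}(1)$, and set $I_{-1}(g)=0$.
2. Compute $x=\sum_{t=0}^M\big(I_t(g)-I_{t-1}(g)\big)\,\xi(Z,\gamma t)$.
3. **return** $f(g)+x/\gamma$.

Given $f(g)$ and the widths, this takes $O(M)$ operations on real numbers, as does the sampler of [16].

## 4. PRIVACY AND ACCURACY

### 4.1 Privacy Guarantee

**THEOREM 4.1.** *For every query, every convergent ladder function and every $\gamma>0$, the mechanism $\mathsf{Ramp}_\gamma$ is $\gamma$-private.*

PROOF. Fix neighbors $g,g'$. Put $\Delta=f(g')-f(g)$ and $\delta_v=\tau_v(g')-\tau_v(g)$. Definition 2.1(b) gives $|\delta_v|\le1$. Definition 2.1(a) gives $\tau_v(g)=\tau_v(g')=0$ for $v\le|\Delta|$.

*Step 1: interpolation.* For $\theta\in[0,1]$, let $d_v=\gamma(\tau_v(g)+\theta\delta_v)\ge0$ and
$$y(z,\theta)=f(g)+\theta\Delta+\frac1\gamma\int_0^C\xi(z,d_v)\,dv .$$
Let $\pi_\theta$ be the density of $y(Z,\theta)$. Then $\pi_0$ and $\pi_1$ are the output densities on $g$ and $g'$.

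Write $p_v=F(z-d_v)$ and $q_v=F(-z-d_v)$. By (4),
$$J:=\gamma\,y_z=\int_0^C(p_v+q_v)\,dv>0,\qquad U:=y_\theta=\Delta+\int_0^C\delta_v(q_v-p_v)\,dv .$$
Set $V=U/J$. Since $y$ is twice continuously differentiable, $J_\theta=\gamma U_z$.

*Step 2: a differential inequality.* Let $s\in\{-1,1\}$ satisfy $sz\ge0$. We claim that
$$|sV-V_z|\le1. \tag{6}$$
For $v\le|\Delta|$ we have $\delta_v=0$ and $p_v+q_v=1$. Hence
$$P_\pm:=J\pm U=(|\Delta|\pm\Delta)+\int_{|\Delta|}^C\big[(1\mp\delta_v)p_v+(1\pm\delta_v)q_v\big]\,dv .$$
All coefficients here are nonnegative, and $F'\le F$. It follows that $P_\pm\ge0$ and $|\partial_zP_\pm|\le P_\pm$.

Next, $\partial_z(p_v+q_v)=\frac12(e^{-|z-d_v|}-e^{-|z+d_v|})$, so $sJ_z\ge0$. Since $1\pm V=P_\pm/J$, we obtain
$$\pm sV_z=\frac{s\,\partial_zP_\pm}{J}-\frac{P_\pm\,sJ_z}{J^2}\le\frac{P_\pm}{J}=1\pm V .$$
The two choices of sign together give $|V-sV_z|\le1$, which is (6).

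*Step 3: integration.* Fix an output $y_0$, and let $z(\theta)$ be the unique solution of $y(z,\theta)=y_0$. It is continuously differentiable, with $z'=-\gamma V$. Moreover,
$$\pi_\theta(y_0)=\frac{\gamma\,e^{-|z(\theta)|}}{2J(z(\theta),\theta)} .$$
The logarithm of this expression is Lipschitz in $\theta$. At almost every $\theta$, the derivative of $|z(\theta)|$ is $sz'$ for a sign $s$ with $sz\ge0$. At such points,
$$\frac{d}{d\theta}\ln\pi_\theta(y_0)=-sz'-\frac{J_zz'+\gamma U_z}{J}=\gamma\,(sV-V_z).$$
By (6), integrating over $[0,1]$ gives $|\ln\pi_1(y_0)-\ln\pi_0(y_0)|\le\gamma$. □

The formula for $P_\pm$ explains why the budget need not be split. The layers below $|\Delta|$ absorb the change in the true answer, and only the other layers can change height.

### 4.2 Domination

Fix $g$, write $\tau_v=\tau_v(g)$, and let $W=\int_0^C\lambda^{\tau_v}dv$.

**LEMMA 4.1.** *Let $\gamma\ge\alpha$ and $r\ge0$, and let $v\mapsto\varphi_v\ge0$ be a step function. Then*
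$$\int_0^C\lambda^{\tau_v+\varphi_v}dv\ \ge\ e^{-r}\Big(W+\gamma\,x_\gamma(r)-\gamma\int_0^C\varphi_v\,dv\Big).$$

PROOF. We first show that for all $d,u\ge0$,
$$e^{r-d-u}+u\ \ge\ e^{-d}+\xi(r,d). \tag{7}$$
We use (3) and the inequality $e^a\ge1+\sinh a$.

If $r\le d$, the left side is at least
$$e^{r-d}(1-u)+u\ \ge\ e^{r-d}\ \ge\ e^{-d}(1+\sinh r),$$
which is the right side.

If $r\ge d$, the left side is at least $1+r-d$. It remains to note that
$$1\ \ge\ e^{-d}(1+\sinh d)\ \ge\ e^{-d}+e^{-r}\sinh d .$$

Now apply (7) with $d=\alpha\tau_v$ and $u=\alpha\varphi_v$. Since $u\le\gamma\varphi_v$ and $\xi(r,\alpha\tau_v)\ge\xi(r,\gamma\tau_v)$, we get
$$e^r\lambda^{\tau_v+\varphi_v}\ \ge\ \lambda^{\tau_v}+\xi(r,\gamma\tau_v)-\gamma\varphi_v .$$
Integrating over $v$ finishes the proof. □

Let $\mathsf{PL}_\varepsilon$ be the one-dimensional, radius-bounding piecewise Laplace mechanism [7, Section 5.1]. Its density on $\mathbb R$ at distance $x$ from $f(g)$ is proportional to $\lambda^{t}$, where $t$ is the least nonnegative solution of $S_g(t)=x$.

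**THEOREM 4.2.** *For every query, every convergent ladder function and every input $g$:*

*(i) inequality (1) holds for every $\gamma\ge\varepsilon/2$;*

*(ii) $\mathsf{Ramp}_\beta$, rounded to the nearest integer, has error $\preceq\mathrm{err}(\mathsf{Ladder}_\varepsilon,g)$;*

*(iii) $\mathrm{err}(\mathsf{Ramp}_{\varepsilon/2},g)\preceq\mathrm{err}(\mathsf{PL}_\varepsilon,g)$.*

*Parts (i) and (ii) assume that the query and the widths are integers.*

PROOF. For (i) and (ii), $\tau_v$ is constant on each interval $(v-1,v]$ with $v$ an integer, so the layers can be indexed by $v=1,\dots,C$.

List the integer pairs $(t,v)$ with $t\ge\tau_v$ in lexicographic order. There are $I_t(g)$ pairs with first coordinate $t$. Hence, if the $j$th pair is $(t,v)$, the outputs $f(g)\pm j$ each have weight $\lambda^{t+1}$.

Fix an integer $j\ge0$. Let $\varphi_v$ be the number of pairs in layer $v$ among the first $j$, so that $\sum_v\varphi_v=j$. The remaining pairs of layer $v$ have total weight
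$$\sum_{t\ge\tau_v+\varphi_v}\lambda^{t+1}=\lambda^{\tau_v+\varphi_v}/\beta .$$
Taking $j=0$ shows that the normalizing constant of the ladder is $1+2W/\beta$. Consequently,
$$\Pr[\mathrm{err}(\mathsf{Ladder}_\varepsilon,g)>j]=\frac{\sum_v\lambda^{\tau_v+\varphi_v}}{W+\beta/2}. \tag{8}$$

For $\gamma\ge\alpha$, choose $r$ with $x_\gamma(r)=j+\beta/(2\gamma)$. By Lemma 4.1, the right side of (8) is at least $e^{-r}$. So (5) gives
$$\Pr\Big[\mathrm{err}(\mathsf{Ramp}_\gamma,g)>j+\frac{\beta}{2\gamma}\Big]\le\Pr[\mathrm{err}(\mathsf{Ladder}_\varepsilon,g)>j]. \tag{9}$$

At $\gamma=\beta$ the offset is $1/2$, which proves (ii). At $\gamma=\alpha$ it is $c_\varepsilon$. Since the ladder's error is an integer, this proves (1) for $\gamma=\alpha$. For larger $\gamma$, monotonicity of $\xi(r,\cdot)$ gives $x_\gamma(r)\le(\alpha/\gamma)\,x_\alpha(r)$, which completes (i).

For (iii), write a given $x\ge0$ as $S_g(t)$ with $t\ge0$, and put $\varphi_v=(t-\tau_v)_+$. Then $\int\varphi_v\,dv=x$ by (2). On either side of $f(g)$, the unnormalized mass beyond distance $x$ is
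$$\int_t^\infty\lambda^sI_{\lfloor s\rfloor}(g)\,ds=\frac1\alpha\int_0^C\lambda^{\tau_v+\varphi_v}dv .$$
Thus $\Pr[\mathrm{err}(\mathsf{PL}_\varepsilon,g)>x]=W^{-1}\int\lambda^{\tau_v+\varphi_v}dv$. Apply Lemma 4.1 with $\gamma=\alpha$ and $x_\alpha(r)=x$, and then (5). □

## 5. LOWER BOUNDS

### 5.1 Arbitrary Mechanisms

We first show that the factor in (1) is optimal. The proof adapts the shifting argument familiar from optimal noise for counting queries [9, 10].

**THEOREM 5.1.** *Fix a pattern $H$ on $k\ge3$ nodes and constants $\varepsilon,\gamma,\kappa>0$. For each $n$, take any integer ladder function for $f_H$ with $I_t\le GS$. Suppose that $\gamma$-private mechanisms $\mathcal A_n$ satisfy*
$$\mathrm{err}(\mathcal A_n,g)\preceq\kappa\cdot\mathrm{err}(\mathsf{Ladder}_\varepsilon,g)+b_n$$
*on all $n$-node graphs, where $b_n=o(GS)$. Then $\kappa\ge\varepsilon/(2\gamma)$.*

PROOF. Here $GS=\Theta(n^{k-2})$ is the number of copies of $H$ in $K_n$ through one edge. Two distinct edges lie together in $O(n^{k-3})$ copies.

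Fix integers $m\ge1$ and $N\ge2m$. Delete $N$ edges from $K_n$ and restore them one at a time, obtaining $g_0,\dots,g_N$. Each step raises the count by at least some $D=(1-o(1))GS$. Hence $D\le I_t(g_j)\le GS$ for all $t$ and $j$.

*The ladder's tail.* Fix an integer $u\ge0$. On any $g_j$, the outputs beyond the first $u$ rungs have probability at most $\lambda^uGS/D$. Each single output has probability $O(1/GS)$. Therefore
$$\Pr\big[\mathrm{err}(\mathsf{Ladder}_\varepsilon,g_j)\ge(u-o(1))GS\big]\le\lambda^u+o(1). \tag{10}$$

*The tail of $\mathcal A_n$.* Write $f_j=f_H(g_j)$ and $Y_j=\mathcal A_n(g_j)$. For $m\le j\le N-m$, applying privacy $m$ times gives
$$\Pr[Y_{j-m}\ge f_{j-m}+mD]\ge e^{-\gamma m}\Pr[Y_j\ge f_j],$$
$$\Pr[Y_{j+m}\le f_{j+m}-mD]\ge e^{-\gamma m}\Pr[Y_j\le f_j].$$
The right sides sum to at least $e^{-\gamma m}$. Summing over $j$ and averaging, some $g_i$ satisfies
$$\Pr[\mathrm{err}(\mathcal A_n,g_i)\ge mD]\ge e^{-\gamma m}\Big(1-\frac{2m}{N+1}\Big).$$

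By the hypothesis and (10), the left side is at most $\lambda^{\lfloor m/\kappa\rfloor}+o(1)$. Letting $n\to\infty$ and then $N\to\infty$ gives $\gamma m\ge\alpha\lfloor m/\kappa\rfloor$. Finally, let $m\to\infty$. □

For $\kappa=1$, the choice $m=1$ already forces $\gamma\ge\varepsilon/2$. The obstruction to a smaller budget thus appears at the first rung.

### 5.2 Exact Domination

Let $\gamma^*(\varepsilon)$ be the infimum of the budgets $\gamma$ with the following property. For every $n$, every integer query and every convergent integer ladder function, some $\gamma$-private $\mathcal A$ satisfies $\mathrm{err}(\mathcal A,g)\preceq\mathrm{err}(\mathsf{Ladder}_\varepsilon,g)$ for all $g$.

**THEOREM 5.2.** *For every $\varepsilon>0$,*
$$\ln\Big(1+\frac\varepsilon2e^{\varepsilon/2}\Big)\le\gamma^*(\varepsilon)\le e^{\varepsilon/2}-1 .$$
*In particular, $\gamma^*(\varepsilon)=\varepsilon/2+\varepsilon^2/8+O(\varepsilon^3)$ as $\varepsilon\to0$.*

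The upper bound is Theorem 4.2(ii), since rounding preserves privacy. The lower bound exceeds $\varepsilon/2$. It is proved in Appendix A, using a query that is not a subgraph count.

### 5.3 Symmetric Noise

No lower bound for arbitrary mechanisms can hold on every graph, because a constant mechanism is exact on some inputs. Call $\mathcal A$ *symmetric* if $\mathcal A(g)-f(g)$ has the same law as its negative, for every $g$. Ladder, Ramp and the usual smooth sensitivity mechanisms are all symmetric.

Symmetry lets us reflect the noise after each edit. Toggling one edge back and forth then has the same effect as changing many edges in one direction.

**THEOREM 5.3.** *Let $\mathcal A$ be a symmetric $\gamma$-private mechanism for any query. For every $g$ and all integers $t\ge0$ and $m\ge1$,*
$$\Pr[\mathrm{err}(\mathcal A,g)\ge m\cdot LS(g,t)]\ge e^{-\gamma(t+m)} .$$
*Consequently, $\mathbb E\,\mathrm{err}(\mathcal A,g)\ge e^{-\gamma t}LS(g,t)/(e^\gamma-1)$.*

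PROOF. Assume $LS(g,t)>0$, as otherwise there is nothing to prove. Put
$$T_g(x)=\Pr[\mathcal A(g)\ge f(g)+x]=\Pr[\mathcal A(g)\le f(g)-x].$$
Any neighbors $g_1,g_2$ satisfy
$$T_{g_1}\big(x+|f(g_1)-f(g_2)|\big)\ge e^{-\gamma}\,T_{g_2}(x). \tag{11}$$
If $f(g_2)\ge f(g_1)$, this is privacy for the event $[f(g_2)+x,\infty)$. Otherwise it is privacy for $(-\infty,f(g_2)-x]$.

Walk from $g$, in at most $t$ steps, to a graph with local sensitivity $LS(g,t)$. Then toggle an edge attaining that sensitivity $m$ times. The absolute changes of $f$ along this walk total at least $m\cdot LS(g,t)$, and $T(0)\ge1/2$ at its endpoint. Repeated use of (11) gives
$$T_g\big(m\cdot LS(g,t)\big)\ge\tfrac12e^{-\gamma(t+m)} .$$
Adding the two tails proves the first claim. Summing over $m$ proves the second. □

## 6. APPLICATIONS

Theorem 4.2 applies directly to all four ladder functions of [16]. The mean error of Ramp also has a closed form. By (4), $\xi_z(r,d)=\Pr[|r+Z|\ge d]$. Integrating (5) therefore gives
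$$\mathbb E\,\mathrm{err}(\mathsf{Ramp}_\gamma,g)=\frac1\gamma\int_0^C\Pr\big[|L+L'|\ge\tau_v\big]\,dv=\frac1\gamma\,\mathbb E\,I_{\lfloor|L+L'|\rfloor}(g). \tag{12}$$
Here $\gamma|L+L'|$ has density $(1+u)e^{-u}/2$, mean $3/2$ and second moment $4$.

### 6.1 General Patterns

**COROLLARY 6.1.** *Let $H$ have $\ell$ edges, let $\gamma\le1$, and run Ramp with $I_t(g)=LS(g,t)$. For every symmetric $\gamma$-private mechanism $\mathcal A$ for $f_H$ and every graph $g$,*
$$\mathbb E\,\mathrm{err}(\mathsf{Ramp}_\gamma,g)\le K_\ell\cdot\mathbb E\,\mathrm{err}(\mathcal A,g),$$
*where $K_\ell$ depends only on $\ell$.*

PROOF. Let $t_0=\lceil\ell/\gamma\rceil$. We claim that $LS(g,t)\le(1+\gamma t)^\ell LS(g,t_0)$ for all $t$.

The sensitivity at a pair $ij$ is the number of copies of $H$ through $ij$ once that edge is present. It cannot decrease when edges are added. So $LS(g,t)$ is attained at some pair $ij$ after adding a set $B$ of at most $t$ edges. The claim is immediate if $|B|\le t_0$.

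Otherwise, keep a uniformly random set of $t_0$ edges of $B$. A copy through $ij$ that needs $q\le\ell$ edges of $B$ survives with probability
$$\binom{t_0}{q}\Big/\binom{|B|}{q}\ \ge\ \Big(\frac{t_0}{\ell t}\Big)^{\ell}\ \ge\ (\gamma t)^{-\ell}.$$
Taking expectations proves the claim.

By (12), the mean error of Ramp is $O_\ell(LS(g,t_0)/\gamma)$. By Theorem 5.3, that of $\mathcal A$ is at least $e^{-(\ell+1)}LS(g,t_0)/(2\gamma)$. □

This corollary concerns accuracy only. For some patterns, $LS(g,t)$ is NP-hard to compute [12, 16].

### 6.2 Triangles and Stars

**Triangle counting.** Let $a$ be the largest number of common neighbors of two nodes of $g$. Then $LS(g)=a$ and $LS(g,t)\le a+t$. With the smallest ladder, (12) and Theorem 5.3 give
$$\mathbb E\,\mathrm{err}(\mathsf{Ramp}_\gamma,g)\le\frac a\gamma+\frac{3}{2\gamma^2},\qquad \mathbb E\,\mathrm{err}(\mathcal A,g)\ge\frac{a}{e^\gamma-1}$$
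for every symmetric $\gamma$-private $\mathcal A$. The ratio of the two bounds tends to $1$ when $\gamma\to0$ and $\gamma a\to\infty$.

**3-star counting.** Let $g$ and $g'$ be neighboring stars with two and three edges, padded with isolated nodes. Their 3-star counts are $0$ and $1$. For $t\le n-5$, the formula of [12], restated in [16, Lemma 5.2], gives
$$LS(g,t)=\binom{t+2}2,\qquad LS(g',t)=\binom{t+3}2 .$$
For all $t$, both sensitivities are at most $2\binom{t+3}2$, so we may let $n\to\infty$ by dominated convergence.

The two normalizing constants tend to $1+2\lambda(1-\lambda)^{-3}$ and $2(1-\lambda)^{-3}-1$. The ratio of the probabilities that Ladder outputs $0$ on $g$ and on $g'$ therefore tends to
$$\frac1\lambda\cdot\frac{2-(1-\lambda)^3}{2\lambda+(1-\lambda)^3}=e^{\varepsilon-O(\varepsilon^3)} .$$
So Ladder does use almost all of its budget when $\varepsilon$ is small.

The same graph shows that the gain on a particular input can far exceed two. Let $n\to\infty$ and then $\varepsilon\to0$. The mean error of Ladder on $g$ is asymptotic to
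$$\frac{\int_0^\infty(t^3/6)(t^2/2)e^{-\alpha t}\,dt}{\int_0^\infty(t^2/2)e^{-\alpha t}\,dt}=\frac{80}{\varepsilon^3}.$$
By (12), the mean error of $\mathsf{Ramp}_\varepsilon$ is asymptotic to $2/\varepsilon^3$, which is forty times smaller.

## 7. RELATED WORK

Nissim et al. [15] introduced local and smooth sensitivity, and Karwa et al. [12] developed them for subgraph counts. Bun and Steinke [3] studied new noise families for smooth sensitivity. One of these applies $\sinh$ to a Gaussian variable, which resembles the first case of (3). Their transformation is fixed and only its scale depends on the data, whereas the whole shape of ours follows the ladder.

Asi and Duchi [1, 2] analyze the inverse sensitivity mechanism and prove per-input lower bounds for unbiased mechanisms. Dong and Yi [6] show that, for constant $\varepsilon$, noise calibrated to smooth sensitivity is optimal for full conjunctive queries up to a constant, when error is maximized over a small neighborhood. Theorem 5.3 assumes symmetry instead. In return, it bounds the tail at the given input by multiples of the local sensitivity.

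Inverse sensitivity, the asymmetric version of piecewise Laplace [7], and truncation methods such as R2T [5] are not symmetric. They may beat both Ladder and Ramp on particular graphs, and we do not claim to dominate them. Theorem 5.1 still limits what they can gain on all graphs at once. For selection from a finite set, permute-and-flip [13] dominates the exponential mechanism at the same budget.

## 8. CONCLUDING REMARKS

For subgraph counts under pure differential privacy, the ladder mechanism can be improved uniformly by exactly a factor of two, up to an additive constant. The gain can be taken in the budget or in the error, and it needs only a new sampling step.

Two questions remain open. The first is the exact value of $\gamma^*(\varepsilon)$, since the bounds of Theorem 5.2 separate as $\varepsilon$ grows. The second is whether the same saving is possible for vector-valued queries, where the increasing map used here has no direct counterpart.

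## APPENDIX

### A. PROOF OF THE LOWER BOUND IN THEOREM 5.2

We build many graphs near the empty graph, each with a different answer that Ladder reports exactly with unusually high probability. A packing argument then bounds the budget.

*The query.* Fix integers $w,K\ge1$. For each integer $x$ with $0<|x|\le Kw$, write $|x|=(m_x-1)w+a_x$, where $1\le a_x\le w$. Take $n$ large enough to choose pairwise edge-disjoint graphs $g_x$, where $g_x$ has $m_x$ edges. Define
$$f(g)=\sum_x\operatorname{sgn}(x)\min\Big\{|x|,\ w\,\big(m_x-d(g,g_x)\big)_+\Big\}.$$

The term for $x$ changes by at most $w$ between neighbors. It vanishes outside the ball of radius $m_x-1$ around $g_x$. Since $d(g_x,g_{x'})=m_x+m_{x'}$ for $x\ne x'$, any two of these balls are at distance at least $2$. A pair of neighbors therefore involves at most one nonzero term, and $GS\le w$.

Also $f(g_x)=x$, and every graph at distance one from $g_x$ has value $\operatorname{sgn}(x)(m_x-1)w$. Hence $LS(g_x)=a_x$.

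*The ladder.* Set $I_0(g_x)=a_x$, and set $I_t(g)=w$ in all other cases. This satisfies Definition 2.1. At $g_x$ we have $W=\lambda w+(1-\lambda)a_x$, and Ladder returns the exact answer with probability $1/(1+2W/\beta)$.

*Packing.* A dominating mechanism must return $x$ on $g_x$ with at least this probability. If it is $\gamma$-private, it returns $x$ on the empty graph with at least $e^{-\gamma m_x}$ times this probability. Summing over all $x$ of both signs gives
$$1\ \ge\ \sum_{m=1}^Ke^{-\gamma m}\sum_{a=1}^w\frac{\beta}{\beta/2+\lambda w+(1-\lambda)a}.$$
As $w\to\infty$, the inner sum tends to
$$\beta\int_0^1\frac{du}{\lambda+(1-\lambda)u}=\frac{\beta\alpha}{1-\lambda}=\alpha e^\alpha .$$
Letting $K\to\infty$ yields $e^\gamma-1\ge\alpha e^\alpha$, as claimed. □
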